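# Geodesically Convex Regularization of Tyler's Estimator Is Universal for Well-Conditioned Covariance Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adding a geodesically convex penalty to Tyler's negative log-likelihood keeps every local minimum global. Many covariance models are not geodesically convex, and we ask how much accuracy this requirement costs. For models with condition number at most $\kappa$, and in normalized Frobenius error, we prove that it costs only constant factors. If any estimator attains error $\varepsilon$ from $n_0$ Gaussian samples, then for every $n\ge C_{\kappa,\varepsilon}n_0$ some scale invariant, geodesically convex penalty attains error $C_\kappa\varepsilon$ from $n$ arbitrarily scaled samples. The constants depend neither on the dimension $p$ nor on the model. For $C_\kappa n_0\le n<p$ we obtain error $C_\kappa(\varepsilon+\sqrt{n/p})$. The proof combines an exact representation of estimators by penalties with an entropy bound for geodesic convex hulls. The penalties do not depend on the data. They depend on the model, $n$ and $\varepsilon$, and we do not claim that they can be evaluated efficiently.**

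***Index Terms*—Covariance estimation, geodesic convexity, metric entropy, regularization, sample complexity, Tyler's estimator.**

## I. Introduction

Estimating a large covariance matrix from a few heavy tailed samples requires both robustness and prior knowledge. Tyler's estimator [1] supplies the first. Its objective is convex along the geodesics of the positive definite cone [2], or *g-convex*. Wiesel [3] proposed to supply the second through scale invariant g-convex penalties. He gave penalties for shrinkage to the identity, to a known target and to a diagonal matrix, and for control of the condition number.

The optimization theory of this framework is well developed. Existence, uniqueness and convergent algorithms are treated in [4]–[7]. Its statistical reach is less clear. Without a penalty, order $p/\varepsilon^2$ samples give error $\varepsilon$ in dimension $p$ [8], [9]. Kronecker and group symmetric models are g-convex and fit the framework directly [10], [11]. Toeplitz, banded and sparse models are not, and neither is the graphical lasso penalty [6]. They have been handled by convex relaxation [12], by local descent [13], or by thresholding a preliminary estimate [14].

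There are reasons to suspect a real obstruction. In regression, the best convex penalty can be strictly worse than the best estimator [15]. Curvature adds a further difficulty. A g-convex penalty that is small on a model is also small on its geodesic convex hull. In Hilbert space, Maurey's lemma [16] shows that the hull of a few points has small entropy. In nonpositive curvature there is no such general principle. Answering a question of Gromov, Goodwin found a finite set whose closed hull is not even compact [17], and three points suffice [18].

Our main result is that the framework of [3] can learn every well-conditioned model. At each fixed accuracy in normalized Frobenius norm, it matches the best estimator for Gaussian data, up to constant factors in error and sample size. The constants are independent of the model and the dimension. We know of no earlier guarantee of this kind.

Two new results make up the proof. For $n<p$, we show that every well-conditioned estimator that is a Lipschitz function of the span of the data is exactly a g-convex regularized Tyler estimator, after a modification of rank at most $2n$. The corresponding question for least squares, which maps are proximity operators, is studied in [19]. For $n$ comparable to $p$, we show that the geodesic hull of $e^{o(p^2)}$ matrices with spectra in a fixed positive interval has metric entropy $o(p^2)$.

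Section II states the main theorem. Section III treats fewer samples than dimensions, and Section IV treats geodesic hulls. Examples follow in Section V, and limitations are discussed in Section VI.

We write $\tau(A)=\operatorname{Tr}A/p$ and $\langle A,B\rangle=\tau(A^TB)$. The operator and Frobenius norms are $\|A\|$ and $\|A\|_F$. With $|A|=(A^*A)^{1/2}$, the *normalized* Schatten norms are $\|A\|_q=\tau(|A|^q)^{1/q}$. Shannon entropy and mutual information are $\mathsf H$ and $\mathsf I$. Positive constants $c_\kappa,C_\kappa$ depend only on $\kappa$ and may change from line to line.

## II. Background

Let $p\ge2$. We observe $x_i=\nu_ig_i$ for $i=1,\dots,n$, where the $g_i\sim N(0,\Sigma_*)$ are independent. The $\nu_i$ are arbitrary nonzero scalars, which may depend on the $g_i$. Put $s_i=x_i/\|x_i\|$ and $S=[s_1,\dots,s_n]$. Tyler's objective is

$$l(S;\Sigma)=\frac pn\sum_{i=1}^n\log(s_i^T\Sigma^{-1}s_i)+\log\det\Sigma .$$

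The geodesic from $A$ to $B$ is $A\#_uB=A(A^{-1}B)^u$, $u\in[0,1]$. We call a penalty $h$ *admissible* if it is finite, scale invariant and g-convex. As in [3], the regularized estimator is

$$\hat\Sigma\in\arg\min_{\Sigma\succ0}\ l(S;\Sigma)+h(\Sigma).\tag{1}$$

We use the following facts from [3, Sec. IV]. The function $l(S;\cdot)$ is admissible. So is the target penalty

$$\psi(\Sigma;T)=p\log\tau(\Sigma^{-1}T)-\log\det(\Sigma^{-1}T),$$

which is nonnegative and vanishes exactly when $\Sigma\propto T$. Along a geodesic, $\psi$ is a log-sum-exp with positive weights plus a linear term, so it is strictly convex unless the endpoints are proportional. The compact set

$$\mathcal B_\kappa=\{\Sigma:\ \kappa^{-1}I\preceq\Sigma\preceq\kappa I,\ \operatorname{cond}(\Sigma)\le\kappa\}$$

is g-convex. Since inversion preserves geodesics, $\Sigma\mapsto l(S;\Sigma^{-1})$ is also admissible.

A *model* is any nonempty set $\Theta\subset\mathcal P_\kappa=\{\Sigma\in\mathcal B_\kappa:\tau(\Sigma)=1\}$. We measure error by

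$$\operatorname{err}(\hat\Sigma,\Sigma_*)=\|\hat\Sigma/\tau(\hat\Sigma)-\Sigma_*\|_2 .$$

Its square is within a factor $\kappa$ of the normalized squared error used in [3]. We call $\Theta$ *$(n_0,\varepsilon)$-learnable* if some function of $n_0\ge1$ unscaled Gaussian samples is within $\varepsilon$ of $\Sigma_*$ in $\|\cdot\|_2$ with probability at least $3/4$, for every $\Sigma_*\in\Theta$.

***Theorem 1:*** For $\kappa\ge1$ and $\varepsilon\in(0,1)$ there are constants $C_\kappa$ and $C_{\kappa,\varepsilon}$ with the following property. Let $\Theta\subset\mathcal P_\kappa$ be $(n_0,\varepsilon)$-learnable. In each case below there is an admissible penalty, depending only on $\Theta,\kappa,\varepsilon,n$, such that for every $\Sigma_*\in\Theta$ problem (1) almost surely has a unique solution up to scale, and the stated bound holds.

(a) If $n\ge C_{\kappa,\varepsilon}n_0$, then $\operatorname{err}(\hat\Sigma,\Sigma_*)\le C_\kappa\varepsilon$ with probability at least $1-e^{-n/C_{\kappa,\varepsilon}}$.

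(b) If $C_\kappa n_0\le n<p$, then $\operatorname{err}(\hat\Sigma,\Sigma_*)\le C_\kappa(\varepsilon+\sqrt{n/p})$ with probability at least $1-e^{-n/2}$.

We record two inequalities. If $\operatorname{cond}(A)\le\kappa'$, then $\|A/\tau(A)\|_2\le\sqrt{\kappa'}$. Since $|\tau(A)-1|\le\|A-\Sigma_*\|_2$, this gives

$$\operatorname{err}(A,\Sigma_*)\le(1+\sqrt{\kappa'})\,\|A-\Sigma_*\|_2.\tag{2}$$

For $A,B\succeq\kappa^{-1}I$, two uses of $\log x\le x-1$ give

$$\begin{aligned}\psi(A;B)&\le\operatorname{Tr}(A^{-1}B)-p-\log\det(A^{-1}B)\\&\le\operatorname{Tr}\big(A^{-1}(B-A)B^{-1}(B-A)\big)\le\kappa^2\|A-B\|_F^2.\end{aligned}\tag{3}$$

Fix a maximal subset $\mathcal N\subset\Theta$ with pairwise $\|\cdot\|_2$-distances at least $3\varepsilon$. Let $\theta_0\in\mathcal N$ satisfy $\|\theta_0-\Sigma_*\|_2\le3\varepsilon$. Learnability enters only through the following standard bound.

***Lemma 1:*** Every subset of $\mathcal N$ of diameter at most $r$ has log-cardinality at most $\kappa^2n_0pr^2+1$.

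*Proof:* The second expression in (3) is twice a Gaussian Kullback–Leibler divergence. So $n_0$ samples carry information at most $\kappa^2n_0pr^2/2$ about a uniformly chosen element of the subset. The assumed estimator identifies that element with probability at least $3/4$. Apply Fano's inequality. ■

## III. Fewer Samples Than Dimensions

### A. Realizing a Prescribed Estimator

Let $n<p$. For a $p\times n$ matrix $S$ with linearly independent unit columns, let $P_S$ be the orthogonal projection onto their span, and let $\sigma(S)>0$ be its smallest singular value.

***Proposition 1:*** Let $T$ be a Lipschitz map from rank $n$ orthogonal projections to symmetric matrices, with $\kappa^{-1}I\preceq T(P)\preceq\kappa I$. Put

$$F(P)=2\kappa P+(I-P)T(P)(I-P).$$

Let $L$ be a Lipschitz constant of $F$ for the Frobenius norm, let $\eta=p/(4n\kappa^2L^2)$, and define

$$h(\Sigma)=\sup_{S'}\Big\{l(S';\Sigma^{-1})+\eta\,\sigma(S')^2\,\psi\big(\Sigma;F(P_{S'})\big)\Big\},\tag{4}$$

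where $S'$ ranges over all $p\times n$ matrices with linearly independent unit columns. Then $h$ is admissible. For every linearly independent sample $S$, the solutions of (1) are exactly the positive multiples of $F(P_S)$.

*Proof:* The functions in the supremum are admissible, and they are uniformly bounded at each fixed $\Sigma$. Hence $h$ is admissible.

Write $P=P_S$ and $F=F(P)$. Choosing $S'=S$ in (4) gives

$$l(S;\Sigma)+h(\Sigma)\ge\frac pn\sum_i\log\big[(s_i^T\Sigma^{-1}s_i)(s_i^T\Sigma s_i)\big]+\eta\,\sigma(S)^2\psi(\Sigma;F).$$

Each logarithm is nonnegative by Cauchy–Schwarz. The objective is therefore nonnegative, and it is positive unless $\Sigma\propto F$. It remains to show that it is at most zero at $F$.

Fix $S'$ and write $P'=P_{S'}$. We have $s_i^TF^{-1}s_i=1/(2\kappa)$ and

$$s_i'^TFs_i'\le2\kappa\big(1-\tfrac12\|(I-P)s_i'\|^2\big).$$

Moreover, $S'S'^T\succeq\sigma(S')^2P'$ and $\operatorname{Tr}((I-P)P')=\frac12\|P-P'\|_F^2$. Thus

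$$l(S;F)+l(S';F^{-1})\le-\frac p{2n}\|(I-P)S'\|_F^2\le-\frac{p\,\sigma(S')^2}{4n}\|P-P'\|_F^2 .$$

By (3) and the choice of $\eta$,

$$\eta\,\sigma(S')^2\psi(F;F(P'))\le\frac{p\,\sigma(S')^2}{4n}\|P-P'\|_F^2 .$$

Add the last two inequalities and take the supremum over $S'$. ■

The likelihood places the span of the data in the top eigenspace of the estimate. The penalty then reads that eigenspace and sets the remaining block. The difference $F(P)-T(P)$ has rank at most $2n$ and norm at most $2\kappa$, so

$$\|F(P)-T(P)\|_2\le2\kappa\sqrt{2n/p},\qquad\operatorname{cond}F(P)\le2\kappa^2.\tag{5}$$

### B. Choice of the Target

We now need an accurate estimator that uses only the span. We take a smoothed minimum distance estimator over $\mathcal N$ and analyze it by the local entropy method of Le Cam and Birgé [20].

*Proof of Theorem 1(b):* Let $r=C_\kappa(\varepsilon+\sqrt{n/p})$ with a sufficiently large constant, so that in particular $pr^2\ge n$. For $\theta\in\mathcal N$ define

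$$\Lambda_\theta(P)=\|\theta\|_2^2-\frac2n\operatorname{Tr}(P\theta),\qquad w_\theta=\Big(\frac{r^2}2-\Lambda_\theta+\min_{\theta'\in\mathcal N}\Lambda_{\theta'}\Big)_+ .$$

Let $T(P)=\sum w_\theta\theta/\sum w_\theta$. The denominator is at least $r^2/2$, so $T$ is Lipschitz. We use the penalty (4).

Let $G=[g_1,\dots,g_n]$. Almost surely $G$ has full rank and $P=G(G^TG)^{-1}G^T$, whatever the scalings. For symmetric $B$, the Hanson–Wright inequality [21] gives

$$\Pr\Big\{\Big|\frac{\operatorname{Tr}(G^TBG)}{np}-\langle\Sigma_*,B\rangle\Big|>t\Big\}\le2\exp\Big(-c_\kappa np\min\Big\{\frac{t^2}{\|B\|_2^2},\frac t{\|B\|}\Big\}\Big).\tag{6}$$

Apply its one-sample case with $B=I$ to $Gv$, for $v$ in a $\frac14$-net of the unit sphere of $\mathbb R^n$. With probability at least $1-e^{-n}$,

$$\|G^TG/p-I\|\le C_\kappa\sqrt{n/p}.\tag{7}$$

We may assume that the right side is at most $1/2$. Otherwise the claim already follows from the condition number bound in (5).

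For $\theta\in\mathcal N$ put $A=\theta-\theta_0$ and $a=\|A\|_2$. Apply (6) with $(B,t)=(A,a^2/8)$ and with $(B,t)=(A^2,a^2)$. Except with probability $4e^{-c_\kappa npa^2}$,

$$\Big|\frac{\operatorname{Tr}(G^TAG)}{np}-\langle\Sigma_*,A\rangle\Big|\le\frac{a^2}8,\qquad\|AG\|_F^2\le2\kappa npa^2.\tag{8}$$

By Lemma 1, at most $\exp(1+16\kappa^2n_0p4^jr^2)$ points satisfy $2^jr\le a<2^{j+1}r$. Sum over $j\ge0$, using $n\ge C_\kappa n_0$ and $pr^2\ge n$. This shows that (8) holds for all $\theta$ with $a\ge r$, with probability at least $1-e^{-n}$.

On these events,

$$\Big|\frac{\operatorname{Tr}(PA)}n-\frac{\operatorname{Tr}(G^TAG)}{np}\Big|\le\frac{\|(G^TG/p)^{-1}-I\|\,\|G\|_F\|AG\|_F}{np}\le C_\kappa a\sqrt{n/p}.$$

Consequently, whenever $a\ge r$,

$$\begin{aligned}\Lambda_\theta-\Lambda_{\theta_0}&=a^2+2\langle\theta_0-\Sigma_*,A\rangle-2\Big(\frac{\operatorname{Tr}(PA)}n-\langle\Sigma_*,A\rangle\Big)\\&\ge\tfrac34a^2-6\varepsilon a-C_\kappa a\sqrt{n/p}\ \ge\ r^2/2 .\end{aligned}$$

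All such $\theta$ have weight zero, so $\|T(P)-\Sigma_*\|_2\le r+3\varepsilon$. Proposition 1, (5) and (2) finish the proof. ■

## IV. Geodesic Convex Hulls

The term $\sqrt{n/p}$ is too large when $n$ is comparable to $p$. In that range we shrink to the hull of $\mathcal N$. The closed geodesic hull $\operatorname{gconv}\mathcal N$ is the closure of the set of all iterated geodesic midpoints of elements of $\mathcal N$.

***Proposition 2:*** For every $\kappa\ge1$ and $\gamma>0$ there are $\delta>0$ and $p_0$ such that the following holds. If $p\ge p_0$ and $\mathcal N\subset\mathcal B_\kappa$ has at most $e^{\delta p^2}$ elements, then every subset of $\operatorname{gconv}\mathcal N$ that is $\gamma$-separated in $\|\cdot\|_2$ has at most $e^{\gamma p^2}$ elements.

We first derive Theorem 1(a), and then prove the proposition.

### A. Shrinkage to the Hull

*Proof of Theorem 1(a):* Part (b) covers $n\le\varepsilon^2p$, so assume $n>\varepsilon^2p$. Put $\mathcal K=\operatorname{gconv}\mathcal N\subset\mathcal B_\kappa$ and

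$$h(\Sigma)=3p\operatorname{dist}(\Sigma,\mathbb R_{>0}\mathcal K)+\frac{\varepsilon^2}\kappa\psi(\Sigma;I).\tag{9}$$

The distance refers to the metric $\|\log(A^{-1/2}BA^{-1/2})\|_F$. This metric is CAT(0), so the distance to a closed g-convex set is g-convex [22]. Hence $h$ is admissible.

Along $\Sigma^{1/2}e^{tZ}\Sigma^{1/2}$, the derivatives of $l$ and $\psi$ at $t=0$ have the form $\operatorname{Tr}(Z(I-D))$ with $D\succeq0$ and $\operatorname{Tr}D=p$. Both functions are thus $p$-Lipschitz. Projecting an outside point onto $\mathbb R_{>0}\mathcal K$ therefore strictly decreases the objective. A solution $\hat\Sigma\in\mathcal K$ exists by compactness, and strict convexity of $\psi$ makes it unique up to scale.

Let $\gamma=c\varepsilon^6$, where $c>0$ is small and depends only on $\kappa$. We claim that $\mathcal K$ has a $\gamma$-net of log-cardinality at most $c\varepsilon^4np$. Put $C_1=\gamma^{-1}\log(3\kappa/\gamma)$. If $n\ge C_1p$, the volume bound $p^2\log(3\kappa/\gamma)$ suffices. Otherwise $p>C_{\kappa,\varepsilon}/C_1$, and Lemma 1 with $r^2=2\kappa$ gives

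$$\log\#\mathcal N\le3\kappa^3n_0p\le3\kappa^3C_1p^2/C_{\kappa,\varepsilon}.$$

For large $C_{\kappa,\varepsilon}$, Proposition 2 gives log-cardinality at most $\gamma p^2\le c\varepsilon^4np$, as claimed.

For $\Sigma\in\mathcal K$ put $A=\Sigma_*^{1/2}\Sigma^{-1}\Sigma_*^{1/2}$, so that $\kappa^{-2}I\preceq A\preceq\kappa^2I$. Then

$$M(\Sigma):=\frac{l(S;\Sigma)-l(S;\Sigma_*)}p=\frac1n\sum_i\log(u_i^TAu_i)-\tau(\log A),$$

where the $u_i$ are independent and uniform on the sphere. The mean

$$m(\Sigma)=\mathbb E\big[\log(u^TAu)-u^T(\log A)u\big]$$

is an average of Jensen gaps for the logarithm on $[\kappa^{-2},\kappa^2]$. Up to factors depending on $\kappa$, it therefore equals

$$\mathbb E\big[u^TA^2u-(u^TAu)^2\big]=\frac p{p+2}\min_b\|A-bI\|_2^2 .$$

The last minimum is comparable to $\min_{b>0}\|\Sigma_*-b\Sigma\|_2^2$. By (2),

$$c_\kappa\operatorname{err}(\Sigma,\Sigma_*)^2\le m(\Sigma)\le C_\kappa\operatorname{err}(\Sigma,\Sigma_*)^2.\tag{10}$$

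By concentration on the sphere [21], each summand of $M$ is sub-Gaussian with variance proxy $C_\kappa/p$. Hence $|M-m|\le\varepsilon^2$ on the whole net, except with probability $2e^{-c_\kappa np\varepsilon^4}$, provided $c$ is small.

Also, $D=\frac pn\sum u_iu_i^T$ satisfies $\|D\|\le C(1+p/n)\le2C/\varepsilon^2$ with probability at least $1-2e^{-n}$, for an absolute constant $C$ [21]. Since $\frac1n\sum|u_i^TBu_i|\le\|D\|\|B\|_1$ for symmetric $B$, the function $M$ is then $C_\kappa\varepsilon^{-2}$-Lipschitz on $\mathcal K$ in $\|\cdot\|_2$. Similarly, $m$ is $C_\kappa$-Lipschitz. It follows that $\sup_{\mathcal K}|M-m|\le2\varepsilon^2$.

Finally, $0\le\psi(\cdot;I)\le p\log\kappa$ on $\mathcal K$, so $M(\hat\Sigma)\le M(\theta_0)+\varepsilon^2$. Thus $m(\hat\Sigma)\le m(\theta_0)+5\varepsilon^2$, and (10) gives the error bound. The probability bound follows on enlarging $C_{\kappa,\varepsilon}$. ■

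### B. Short Descriptions of Matrix Martingales

An iterated midpoint is the starting value of a martingale on the manifold [23] that ends in $\mathcal N$. In a flat space this value is the mean of the endpoint, and Maurey's sampling argument describes it with few bits. Curvature adds a drift that depends on the entire path. We show that the path also has a short description.

The first lemma says that an eigenvector of a conditional mean is either informative or inexpensive to describe.

***Lemma 2:*** For $\eta\in(0,1]$ and $\gamma>0$ there are $C$ and $p_0$ such that the following holds for $p\ge p_0$. Let $X$ be a discrete random symmetric matrix with $\|X\|\le2$. Let $v$ be a random unit vector and $\lambda$ a random scalar with $|\lambda|\ge\eta$ and $\mathbb E[X|v,\lambda]v=\lambda v$. Then some finitely valued function $q$ of $(v,\lambda)$ satisfies $\|\mathbb E[X|q]\|\ge\eta/2$ almost surely, and

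$$\mathsf H(q)\le\gamma p+C\,\mathsf I(q;X)+C\,\mathbb E\|\mathbb E[X|q]\|_F^2.\tag{11}$$

*Proof:* Put $r=\eta/24$. Suppose that $q$ determines the sign of $\lambda$ and a unit vector $x$ with $\|x-v\|\le3r$. Then $\operatorname{sign}(\lambda)\,x^T\mathbb E[X|v,\lambda]x\ge\eta-12r$. Conditioning on $q$ gives the first assertion. Both choices of $q$ below have this form.

We choose constants in the following order: $\beta$ small, then $r_0\le r$ small and $K$ large, then $\delta$ small, then $p_0$ large. Round $(v,\lambda)$ to accuracy $r_0$, obtaining $y=(x_0,\lambda_0)$. We keep $\|x_0\|=1$, $|\lambda_0|\ge\eta$ and the sign of $\lambda$. Since $|\lambda|\le2$, we can do so with $\mathsf H(y)\le C_0p$, where $C_0$ depends on $r_0$. Also,

$$\|\mathbb E[X|y]x_0-\lambda_0x_0\|\le5r_0 .$$

If $\mathsf I(y;X)+\mathbb E\|\mathbb E[X|y]\|_F^2\ge\delta p$, take $q=y$ and $C=C_0/\delta$.

Otherwise, let $\bar X$ be the average of $K$ conditionally independent samples from the law of $X$ given $y$. Then

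$$\mathsf I(y;\bar X)\le K\delta p,\qquad\mathbb E\|\bar X\|_F^2\le\Big(\delta+\frac4K\Big)p,\qquad\mathbb E\|(\bar X-\lambda_0I)x_0\|^2\le25r_0^2+\frac4K .$$

Let $\mathcal V$ be spanned by the eigenvectors of $\bar X$ whose eigenvalues have modulus at least $\eta/2$. We have

$$\dim\mathcal V\le\frac4{\eta^2}\|\bar X\|_F^2,\qquad\operatorname{dist}(x_0,\mathcal V)\le\frac2\eta\|(\bar X-\lambda_0I)x_0\|.$$

By Markov's inequality and the choice of constants, with probability at least $1-\beta$,

$$\operatorname{dist}(x_0,\mathcal V)\le\frac r4,\qquad\dim\mathcal V\le\frac{\beta p}{2\log(12/r)}.\tag{12}$$

Call a value of $x_0$ *light* if the closed ball of radius $r$ around it has probability less than $e^{-\beta p}$ under the law of $x_0$. Let $\mathcal E$ be the event that $x_0$ is light and (12) holds.

For a fixed $\mathcal V$ of the allowed dimension, the unit vectors within $r/4$ of $\mathcal V$ are covered by at most $e^{\beta p/2}$ balls of radius $r/2$. Any such ball that contains a light value has probability less than $e^{-\beta p}$. So $\mathcal E$ would have probability at most $e^{-\beta p/2}$ if $y$ and $\bar X$ were independent. The data processing inequality now gives

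$$\Pr(\mathcal E)\le\frac{K\delta p+\log2}{\beta p/2}\le\beta .$$

Therefore $x_0$ is light with probability at most $2\beta$.

A maximal family of non-light values at mutual distances greater than $2r$ has at most $e^{\beta p}$ members. Round a non-light $x_0$ to this family. Round a light $x_0$ to a fixed $r$-net of the sphere, of size at most $(3/r)^p$. Let $q$ record the case, the rounded vector and the sign of $\lambda$. Then

$$\mathsf H(q)\le2\log2+\beta p+2\beta p\log(3/r)\le\gamma p.\qquad■$$

In the rest of this section we work along a sequence $p\to\infty$, and "bounded" means uniformly bounded in operator norm. For each $p$, the filtration $(\mathcal F_t)$ is generated by a finitely valued variable $J$ and an independent scalar Brownian motion $W$. We write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$.

Consider a matrix process $Y=\int Y'dW+V$, where $V$ is adapted, right continuous and of finite variation. Processes vanish before time zero, so the initial value counts as a jump of $V$. Put

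$$\|Y'\|_{L^2}=\Big(\mathbb E\int_0^\infty\|Y_t'\|_2^2\,dt\Big)^{1/2},\qquad[\![Y]\!]=\|Y'\|_{L^2}+\mathbb E\operatorname{TV}(V),$$

where the total variation $\operatorname{TV}$ is measured in $\|\cdot\|_1$. We need the following notions.

- A discrete random variable is *cheap* if its entropy is $o(p^2)$.
- An adapted right continuous step process is *cheap* if it has $o(p^2)$ jumps in expectation and the list of its successive values is cheap. The jump times are not recorded.
- A process $Y$ is *visible* if, for some cheap step process $\tilde Y$, the quantity $\sup_t\|Y_t-\tilde Y_t\|$ is at most a deterministic $o(1)$.
- A process is *nearly visible* if it is a visible process plus a remainder $R$ with $[\![R]\!]=o(1)$.

Two cheap step processes are jointly cheap. Indeed, the order of their jumps is a word of expected length $o(p^2)$ in the three letters "first", "second" and "both". Hence a step process computed recursively from the values of finitely many cheap ones, at their jump times, is cheap. In particular, sums of visible processes and products of bounded visible processes are visible.

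By a diagonal argument, it suffices in the last two definitions to achieve every fixed positive error in place of $o(1)$. Approximations of symmetric processes can be symmetrized.

***Lemma 3:*** If $X$ is a cheap, bounded, symmetric, $\mathcal F_\infty$-measurable matrix, then $M_t=\mathbb E_tX$ is visible.

*Proof:* Assume $\|X\|\le1$ and fix $\eta\in(0,1]$ and $\gamma>0$. We construct messages $q_1,q_2,\dots$. Write $U_k=(q_1,\dots,q_k)$ and $\hat X_k=\mathbb E[X|U_k]$. Let $t_0=0$ and

$$t_k=\inf\{t\ge t_{k-1}:\|M_t-\hat X_{k-1}\|\ge\eta\}.$$

If $t_k=\infty$, let $q_k$ be a stop symbol. Otherwise choose measurably an eigenpair $(v,\lambda)$ of $M_{t_k}-\hat X_{k-1}$ with $|\lambda|\ge\eta$. Condition on the value of $U_{k-1}$ and on $t_k<\infty$. These events belong to $\mathcal F_{t_k}$, so Lemma 2 applies to $X-\hat X_{k-1}$ under the conditional law. Let $q_k$ be its message.

The sequence $\hat X_k$ is a martingale, so $\sum_k\mathbb E\|\hat X_k-\hat X_{k-1}\|_F^2\le p$. An increment with $t_k<\infty$ has norm at least $\eta/2$. The number $\nu$ of such increments therefore satisfies $\mathbb E\nu\le4p/\eta^2$.

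The decisions to stop contribute at most $\mathsf H(\nu)\le1+\mathbb E\nu$ to the entropy of the messages. Also $\sum_k\mathsf I(q_k;X|U_{k-1})\le\mathsf H(X)$. Summing (11) by the chain rule yields

$$\mathsf H(q_1,q_2,\dots)\le\frac{4\gamma}{\eta^2}p^2+C\,\mathsf H(X)+O(p).$$

Letting $\gamma\to0$ sufficiently slowly makes this $o(p^2)$.

The step process equal to $\hat X_k$ on $[t_k,t_{k+1})$ is adapted and stays within $\eta$ of $M$. Its list of values is determined by the messages and one further bit per message, which tells whether $t_{k+1}=t_k$. So it is cheap. ■

### C. The Curvature Term

We next show that integrals $\int Y_1'Y_2Y_3'\,dt$ preserve near visibility. As in pathwise stochastic integration [24], we approximate by step processes and integrate by parts. Skorokhod reflection keeps the approximations bounded and controls their variation.

Let $\operatorname{clip}_b$ truncate eigenvalues to $[-b,b]$. It is the $\|\cdot\|_2$-projection onto the operator norm ball of radius $b$, and

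$$\langle Z-\operatorname{clip}_bZ,\operatorname{clip}_bZ\rangle=b\,\|Z-\operatorname{clip}_bZ\|_1.\tag{13}$$

***Lemma 4:*** Let $Y$ be symmetric and nearly visible, with $\|Y_t\|\le b$ and $[\![Y]\!]=O(1)$. For each fixed $\eta\in(0,1]$ there is, for large $p$, a decomposition $Y=\hat Y+e+R$ into symmetric processes such that

- $\hat Y$ is a cheap step process with $\|\hat Y_t\|\le b+3$ and $\mathbb E\operatorname{TV}(\hat Y)=O_\eta(1)$;
- $e$ is visible and $\|e_t\|\le2\eta$;
- $[\![R]\!]=o(1)$.

*Proof:* We start with a general estimate. Suppose that $D=X-\Psi$, where $\Psi$ is a step process, $\|D_t\|\le b'$, and $\langle\Delta\Psi_t,D_t\rangle\ge c\|\Delta\Psi_t\|_1$ at every jump. Since $\Delta\|D\|_2^2\le2\langle D,\Delta D\rangle$, Itô's formula for $\|D\|_2^2$ gives

$$2c\,\mathbb E\operatorname{TV}(\Psi)\le[\![X]\!]^2+2b'[\![X]\!].\tag{14}$$

Write $Y=X+R_0$, with $X$ visible and $[\![R_0]\!]=o(1)$. Let $\tilde X$ be a cheap step process within $\eta/2$ of $X$. Define a step process $\Phi$ as follows. At each jump of $\tilde X$, put $Z=\tilde X_t-\Phi_{t-}$ and $\Delta\Phi_t=Z-\operatorname{clip}_\eta Z$.

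Then $\Phi$ is cheap, $e=X-\Phi$ is visible, and $\|e_t\|\le2\eta$. By (13), $\langle\Delta\Phi,e\rangle\ge\frac\eta2\|\Delta\Phi\|_1$. So (14) gives $\mathbb E\operatorname{TV}(\Phi)=O_\eta(1)$.

At the same times put $\hat Y_t=\operatorname{clip}_{b+3}(\hat Y_{t-}+\Delta\Phi_t)$, and let $\Psi=\Phi-\hat Y$. The process

$$D=-R_0-\Psi=\hat Y-Y+e$$

has norm at most $2b+5$. Since $\|Y-e\|\le b+2$, (13) gives $\langle\Delta\Psi,D\rangle\ge\|\Delta\Psi\|_1$. So (14) gives $\mathbb E\operatorname{TV}(\Psi)=o(1)$. Take $R=R_0+\Psi$. ■

Call a symmetric integrand $Z$ *Carleson* if $\mathbb E_\sigma\int_\sigma^\infty Z^2dt\preceq CI$ for all stopping times $\sigma$, with $C$ independent of $p$. Call it *tame* if, for every $\delta>0$, it is within $\delta$ in $\|\cdot\|_{L^2}$ of a Carleson integrand, uniformly in $p$.

***Lemma 5:*** (i) If $Z$ is Carleson, then $\mathbb E\|\int_0^\infty Z\,dW\|_4^4=O(1)$.

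(ii) If $Z_1,Z_2$ are tame, and $R$ is symmetric and bounded with $[\![R]\!]=o(1)$, then $\mathbb E\int\|Z_1RZ_2\|_1dt=o(1)$.

*Proof:* For Carleson $Z$,

$$\mathbb E\,\tau\Big[\Big(\int Z^2dt\Big)^2\Big]=2\,\mathbb E\int\tau\Big(Z_t^2\,\mathbb E_t\int_t^\infty Z_s^2ds\Big)dt\le2C^2.$$

Hence, for every random matrix $\Xi\succeq0$,

$$\mathbb E\int\tau\big((\mathbb E_t\Xi)Z_t^2\big)dt=\mathbb E\,\tau\Big(\Xi\int Z^2dt\Big)\le\sqrt2\,C\,(\mathbb E\|\Xi\|_2^2)^{1/2}.\tag{15}$$

(i) Let $M=\int Z\,dW$. By stopping and Fatou's lemma, we may assume that $M$ stays in a bounded set. The drift of $\tau(M^4)$ is at most $6\tau(M^2Z^2)$, and $M_t^2\preceq\mathbb E_tM_\infty^2$. Thus (15) gives $\mathbb E\tau(M_\infty^4)\le72C^2$.

(ii) Since $R$ is bounded, Cauchy–Schwarz reduces the claim to Carleson $Z_1,Z_2$. Write $R=M+V$ with $M=\int R'dW$, and put

$$\Gamma_t=\mathbb E_t|M_\infty|+\int_{[0,t]}|dV| .$$

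Then $-\Gamma\preceq R\preceq\Gamma$, so $R=\Gamma^{1/2}U\Gamma^{1/2}$ with $\|U\|\le1$. This implies

$$\|Z_1RZ_2\|_1\le\tau(\Gamma Z_1^2)^{1/2}\,\tau(\Gamma Z_2^2)^{1/2}.$$

Apply (15) to the first term of $\Gamma$. For the second, exchange the integrals and use the Carleson condition. We obtain

$$\mathbb E\int\tau(\Gamma Z_j^2)dt\le\sqrt2\,C\|R'\|_{L^2}+C\,\mathbb E\operatorname{TV}(V)=o(1).\qquad■$$

***Lemma 6:*** Let $Y_1,Y_2,Y_3$ be symmetric, bounded and nearly visible, with $[\![Y_j]\!]=O(1)$. If $Y_1'$ and $Y_3'$ are tame, then $Q=\int Y_1'Y_2Y_3'\,dt$ is nearly visible.

*Proof:* Fix $\eta\in(0,1]$ and decompose $Y_2=\hat Y_2+e_2+R_2$ by Lemma 4. The remainder $R_2$ is bounded. By Lemma 5(ii), replacing $Y_2$ by $\hat Y_2$ changes $Q$ by at most $O(\eta)+o(1)$ in $[\![\cdot]\!]$. Here and below the constant in $O(\eta)$ does not depend on $\eta$.

Choose a fixed $\eta_1\le\eta$ such that $\eta_1^2\,\mathbb E\operatorname{TV}(\hat Y_2)\le\eta$ for all large $p$. For $j=1,3$, decompose $Y_j=\hat Y_j+e_j+R_j$ with parameter $\eta_1$. Then

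$$de_j=e_j'\,dW+dV_j-d\hat Y_j,$$

where $e_j'$ and $V_j$ are the integrand and the finite variation part of $Y_j-R_j$. Since $\hat Y_2$ is bounded, replacing $Y_j'$ by $e_j'$ costs a further $o(1)$.

Let a superscript minus denote a left limit. The product rule gives

$$\int e_1'\hat Y_2e_3'\,dt=e_1\hat Y_2e_3+\sum\big(\Delta\hat Y_1\,\hat Y_2e_3+e_1^-\hat Y_2^-\,\Delta\hat Y_3\big)-R,\tag{16}$$

where the sums run over jumps up to the current time and

$$R=\int(e_1'\hat Y_2e_3+e_1\hat Y_2e_3')\,dW+\int(dV_1\,\hat Y_2e_3+e_1^-\hat Y_2^-\,dV_3)+\sum e_1^-\,\Delta\hat Y_2\,e_3 .$$

We have $[\![R]\!]\le O(\eta_1)+4\eta_1^2\,\mathbb E\operatorname{TV}(\hat Y_2)=O(\eta)$.

The product $e_1\hat Y_2e_3$ is visible. In the sum in (16), replace $e_1$ and $e_3$ by their cheap approximations. The sum becomes a cheap step process. The change in $[\![\cdot]\!]$ is $o(1)\cdot\mathbb E[\operatorname{TV}(\hat Y_1)+\operatorname{TV}(\hat Y_3)]=o(1)$.

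So $Q$ is within $O(\eta)+o(1)$ of a visible process, and $\eta$ was arbitrary. ■

### D. Entropy of the Hull

The drift of a martingale on the manifold depends on the martingale itself. We remove this circularity by a power series expansion, in which the drift of each coefficient involves only lower coefficients.

*Proof of Proposition 2:* Suppose that the statement fails for some $\kappa,\gamma$. Along a sequence $p\to\infty$ there are then sets with $\log\#\mathcal N=o(p^2)$, each having more than $e^{\gamma p^2}$ iterated midpoints that are $\gamma/2$-separated. Rescale all matrices by $2/(\kappa+\kappa^{-1})$. Every element of $\mathcal N$ now has the form $I+\rho\,\Xi$, with $\|\Xi\|\le1$ and a fixed $\rho<1$.

*Step 1: Holomorphic extension.* Each iterated midpoint is the root of a finite binary tree with leaves in $\mathcal N$. Replace each leaf by $I+z\Xi$, for complex $|z|<1$, and evaluate the tree using

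$$A\#_uB=\frac{\sin\pi u}\pi\int_0^\infty s^{u-1}(A^{-1}+sB^{-1})^{-1}ds,\qquad0<u<1.\tag{17}$$

For geometric means of non-Hermitian matrices, see [25]. Formula (17) is a probability average of weighted harmonic means.

For $r<1$, the set $\{A:\|A-I\|\le r\}$ is convex. So is its image under inversion, which is $\{B:(1-r^2)B^*B-B-B^*+I\preceq0\}$. The set is therefore closed under (17). Hence every node is holomorphic in $z$ and lies within $|z|$ of $I$.

On this set, (17) equals $A\exp(u\log(A^{-1}B))$ with the principal logarithm. Both this curve and its inverse satisfy $\partial_u^2Y=(\partial_uY)Y^{-1}(\partial_uY)$.

*Step 2: The martingale.* Let $J$ select one of the separated midpoints uniformly at random, and start at the root of its tree. At a node with children $A(z),B(z)$, let $u_t$ start at $1/2$ and follow the increments of $W$. Put $\Sigma_t(z)=A(z)\#_{u_t}B(z)$. When $u_t$ reaches $0$ or $1$, continue from the corresponding child. Stop at a leaf, which is reached in finite expected time.

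Both $Y=\Sigma(z)$ and $Y=\Sigma(z)^{-1}$ satisfy

$$dY=Y'dW+\tfrac12Y'Y^{-1}Y'dt.\tag{18}$$

Expand $\Sigma_t(z)=\sum_kz^kA^{(k)}_t$ and $\Sigma_t(z)^{-1}=\sum_kz^kB_t^{(k)}$. The coefficients are real symmetric, and $A^{(0)}=B^{(0)}=I$. By Cauchy's estimates, $\|A^{(k)}_t\|\le1$ and each $B^{(k)}$ is bounded.

For $|z|\le1/4$, both choices of $Y$ satisfy $\|Y-I\|\le1/3$ and $\|Y^{-1}\|\le4/3$. The drift of $\|Y-I\|_2^2$ is then

$$\|Y'\|_2^2+\operatorname{Re}\tau\big((Y-I)^*Y'Y^{-1}Y'\big)\ge\tfrac59\|Y'\|_2^2 .$$

So $z\mapsto Y'(z)$ is a holomorphic $L^2$-valued function with $\|Y'(z)\|_{L^2}\le1$ on this disk.

For real $z$ in the disk, the drift in (18) is at least $\frac38(Y')^2$ in the semidefinite order. Since $Y$ is bounded, $Y'(z)$ is Carleson.

The $k$th Taylor coefficient of $Y'(z)$ is within $O_k(s)$ in $\|\cdot\|_{L^2}$ of the divided difference at the real points $0,s,\dots,ks$, uniformly in $p$. A fixed linear combination of Carleson integrands is Carleson. Thus $(A^{(k)})'$ and $(B^{(k)})'$ are tame.

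Comparing coefficients in (18) gives $A^{(k)}=M+Q$, where

$$M=A^{(k)}_0+\int(A^{(k)})'dW,\qquad Q=\frac12\sum_{\substack{i+j+m=k\\ i,m\ge1}}\int(A^{(i)})'B^{(j)}(A^{(m)})'dt.\tag{19}$$

The same holds with $A$ and $B$ exchanged. In particular, $[\![A^{(k)}]\!]$ and $[\![B^{(k)}]\!]$ are $O_k(1)$.

*Step 3: Every coefficient is nearly visible.* We use induction on $k$, the case $k=0$ being trivial. All indices in the sum in (19) are smaller than $k$, so $Q$ is nearly visible by Lemma 6.

The final value $A_\infty^{(k)}$ is a function of the element of $\mathcal N$ at which the process stops, so it is cheap. Since $M_\infty=A^{(k)}_\infty-Q_\infty$, there is a cheap symmetric $X$ with $\mathbb E\|M_\infty-X\|_1=o(1)$.

Fix $\delta>0$. By tameness and Lemma 5(i), $M_\infty$ is within $\delta$, in root mean square, of a symmetric matrix $Z$ with $\mathbb E\|Z\|_4^4=O_\delta(1)$. We have $\|Z-\operatorname{clip}_bZ\|_2^2\le\|Z\|_4^4/b^2$. So for a large fixed $b$,

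$$\big(\mathbb E\|M_\infty-\operatorname{clip}_bM_\infty\|_2^2\big)^{1/2}\le2\delta .$$

Because $\operatorname{clip}_b$ is a projection onto a convex set,

$$\|\operatorname{clip}_bM_\infty-\operatorname{clip}_bX\|_2^2\le\langle\operatorname{clip}_bM_\infty-\operatorname{clip}_bX,\,M_\infty-X\rangle\le2b\,\|M_\infty-X\|_1 .$$

Martingale representation and the Itô isometry now give $[\![M-\mathbb E_t\operatorname{clip}_bX]\!]\le4\delta+o(1)$. The martingale $\mathbb E_t\operatorname{clip}_bX$ is visible by Lemma 3. As $\delta$ was arbitrary, $M$ is nearly visible, and so is $A^{(k)}$. The argument for $B^{(k)}$ is identical.

*Step 4: Counting.* The selected midpoint is $\Sigma_0(\rho)=\sum_k\rho^kA_0^{(k)}$, and this series converges uniformly in $p$. By Step 3, each $A_0^{(k)}$ is within $o(1)$ of a cheap variable in $\mathbb E\|\cdot\|_1$. So $\Sigma_0(\rho)$ is within any prescribed constant of a cheap variable.

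The possible values of $\Sigma_0(\rho)$ are separated by a fixed constant in $\|\cdot\|_1$, because $\|D\|_2^2\le\|D\|\|D\|_1$. Nearest point decoding therefore recovers $J$ from a cheap variable with probability at least $1/2$. Fano's inequality gives $\mathsf H(J)=o(p^2)$, which contradicts $\mathsf H(J)\ge\gamma p^2$. ■

## V. Examples

Any two points of $\mathcal N$ are at least $3\varepsilon$ apart. The conclusion of Lemma 1 therefore always holds with

$$n_0=\Big\lceil1+\frac{\log\#\mathcal N}{p\,\varepsilon^2}\Big\rceil,$$

and so does Theorem 1. It can thus be applied by counting. In each example we intersect the model with $\mathcal P_\kappa$.

First, consider a linear structure of dimension $m$. A volume bound gives $\log\#\mathcal N\le m\log(2\kappa/\varepsilon)$. For Toeplitz matrices $m=p$, so any fixed accuracy is reached by an admissible penalty with a number of samples independent of $p$. For $C_\kappa\le n<p$, part (b) with $\varepsilon^2$ of order $m\log p/(np)$ gives

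$$\operatorname{err}(\hat\Sigma,\Sigma_*)^2\le C_\kappa\Big(\frac{m\log p}{np}+\frac np\Big).$$

Second, let $\Sigma^{-1}$ have at most $d$ nonzero entries per row, in unknown positions. The inverses lie in a union of at most $p^{dp}$ subspaces of dimension at most $dp$. Hence $\log\#\mathcal N\le dp\log(2\kappa^3p/\varepsilon)$, and $O_{\kappa,\varepsilon}(d\log p)$ samples suffice.

Third, let $\Sigma=LL^T+D$, with $r$ factors and a nonnegative diagonal $D$. Covering $L$ and $D$ in operator norm gives $\log\#\mathcal N\le(r+1)p\log(C_\kappa/\varepsilon)$. So $O_{\kappa,\varepsilon}(r+1)$ samples suffice, in any dimension.

## VI. Discussion

The framework of [3] rests on the expectation that good estimators can be obtained by regularizing the likelihood while keeping it g-convex. Theorem 1 confirms this for all well-conditioned models, at every fixed accuracy in normalized Frobenius norm. Robustness to the scalings and the absence of spurious local minima together cost only constant factors.

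The theorem has limits. It says nothing about operator norm error or support recovery, and the estimate need not lie in the model. Our proof of Proposition 2 gives no explicit value for $C_{\kappa,\varepsilon}$, so part (a) does not identify the best rate as $\varepsilon\to0$. Part (b) has constants free of $\varepsilon$, but carries the term $\sqrt{n/p}$.

The penalties (4) and (9) may also be expensive to evaluate. Since g-convexity is not itself a statistical obstruction in this setting, the next question is which models have an efficiently computable penalty with the same guarantee.
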